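# Limits of Time-Varying Stochastic Surveillance Strategies on a Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle surveys $n$ regions on a line using a Markov chain with a prescribed stationary distribution $q$. Srivastava, Pasqualetti and Bullo suggested that a time-varying chain might converge to $q$ faster than the fastest time-homogeneous one. We study the possible gain when every transition matrix leaves $q$ invariant and the entries of $q$ are within a constant factor of one another. Convergence is measured in the spectral norm. Homogeneous chains then need order $n^2$ steps, while the conductance bound for time-varying chains is only of order $n$.

We show that the gain depends on the alternating sums $q_i-q_{i+1}+\dots+q_j$ with an odd number of terms. If every $L$ consecutive regions contain a nonpositive such sum, then every time-varying chain needs $\Omega(n+n^2/L^2)$ steps, both to converge and to detect an anomaly from steady state. If all such sums with at most $L$ terms exceed a fixed fraction of $\max_k q_k$, then some chain converges in $O(n+n^2/L^2)$ steps. For $q\propto(1,1+\varepsilon,1,1+\varepsilon,\dots)$ with $0<\varepsilon\le1$, the bounds match at $\Theta(n+\varepsilon^2n^2)$. For every fixed periodic pattern the optimum is either $\Theta(n)$ or $\Theta(n^2)$, and we determine which.

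**Keywords:** stochastic surveillance, quickest detection, fastest mixing Markov chain, time-varying Markov chain, lower bounds.

## I. Introduction

A vehicle that looks for anomalies should divide its visits according to how likely an anomaly is at each region and how hard it is to detect. Srivastava, Pasqualetti and Bullo (2013) derived such a division. Their efficient policy visits region $k$ with probability $q_k^\dagger\propto\sqrt{w_k/\mathcal D_k}$, where $w_k$ is a prior weight and $\mathcal D_k$ is a Kullback–Leibler divergence. A ground vehicle cannot hop between arbitrary regions, so they realize the policy by the fastest mixing Markov chain with this stationary distribution. They close by suggesting that a time-varying chain may converge faster. We study how far this suggestion can go on the line, which is one of their test topologies and the natural model of a corridor.

**Our setup and approach.** The vehicle may use a different transition matrix at each iteration. Each matrix must satisfy the constraints of the original design problem: it respects the line and leaves $q$ invariant. Both our lower and upper bounds come from folding the line like a carpenter's ruler whose segments have lengths $q_1,\dots,q_n$. Every permitted transition preserves height on the folded ruler. Where successive segments share no range of heights, motion is diffusive. Where they share a wide range, the vehicle can be carried at constant speed.

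**Related work.** Boyd, Diaconis and Xiao (2004) introduced the fastest mixing Markov chain. Boyd et al. (2006) and Fill and Kahn (2013) studied it on the line. Agharkar and Bullo (2016) related detection delay on a roadmap to hitting times of homogeneous chains. Grace and Baillieul (2005) proposed time-varying transition probabilities for surveillance.

Memory accelerates mixing (Diaconis, Holmes and Neal, 2000; Chen, Lovász and Pak, 1999), and John et al. (2026) apply this to patrolling corridors. Time variation without invariance is also powerful: Olesker-Taylor and Zanetti (2021) mix exactly in twice the diameter of the graph. With invariance, Apers, Sarlette and Ticozzi (2017) prove a conductance lower bound. It is of order $n$ in our setting, and it is the best earlier bound we know that covers all invariant time-varying chains.

Diffusive bounds are known under further restrictions, such as holding probabilities bounded away from zero (Coulhon, Grigor'yan and Zucca, 2005) or time-invariant update rules (Olshevsky and Tsitsiklis, 2011). Without such restrictions, alternating between even and odd edges can produce motion at constant speed (Huang and Kumagai, 2016; Syed et al., 2022). Our construction builds on this parity idea. Our lower bound identifies distributions for which neither it nor any other invariant schedule helps.

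**Paper contributions.** This paper makes four contributions. First, we prove a lower bound on the convergence time and the steady-state detection delay of every invariant time-varying chain on the line (Section III). For $q\propto(1,2,1,2,\dots)$ it is of order $n^2$, a factor $n$ above the conductance bound.

Second, we construct chains that converge in $O(n+n^2/L^2)$ steps when the odd alternating sums with at most $L$ terms exceed a fixed fraction of $\max_kq_k$ (Section IV). We also bound the resulting detection delay.

Third, we obtain the optimal order for alternating, periodic and monotone distributions with comparable entries. For random sign perturbations of the uniform distribution we obtain it up to a factor $\log^2n$ (Section V).

Fourth, we show that the obstruction can survive without exact invariance. For $q\propto(1,3,1,3,\dots)$, the delay is quadratic for every chain whose law stays within 10% of $q$ (Appendix).

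## II. Problem Setup

Let $n\ge2$ and let $q$ be a positive probability vector. We write $[i,j]=\{i,\dots,j\}$ for intervals of regions and $q(J)=\sum_{k\in J}q_k$. We also set
$$u_k=q_k/\max_l q_l,\qquad M_k=u_1+\dots+u_k .$$

The vehicle obeys three assumptions.

- **(A1)** In one iteration it stays or moves to an adjacent region, and then collects one observation.
- **(A2)** Its position $X_t$ is a Markov chain whose matrices $P_1,P_2,\dots$ are fixed in advance.
- **(A3)** $qP_t=q$ for every $t$.

We call such matrices *admissible* and the sequence a *schedule*. A product of $t$ admissible matrices is a *word* of length $t$. Invariance forces equal flows in the two directions of each edge. Admissible matrices are therefore reversible, and they are parametrized by the flows
$$F_k=u_kP(k,k+1)=u_{k+1}P(k+1,k),$$
subject to $F_k\ge0$, $F_{k-1}+F_k\le u_k$ and $F_0=F_n=0$.

Let $\|\cdot\|$ denote the norm of $L^2(q)$ and the induced operator norm. Let $\Pi$ be the matrix whose rows all equal $q$.

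**Definition 1 (*Convergence time*).** The optimal convergence time $\tau(q)$ is the least length of a word $W$ with $\|W-\Pi\|\le1/2$. The time $\tau_{\rm hom}(q)$ is defined in the same way using only powers of a single admissible matrix.

The fastest mixing Markov chain minimizes $\|P-\Pi\|$, so it attains $\tau_{\rm hom}(q)$.

**Remark 1 (*Total variation*).** Suppose every row of a word $W$ is within $1/8$ of $q$ in total variation. Then the Dobrushin coefficient of $WW^*$ is at most $1/4$, so $\|W-\Pi\|\le1/2$. Lower bounds on $\tau(q)$ thus apply to total variation mixing. Upper bounds transfer with the usual factor $O(\log(1/\min_kq_k))$. □

Detection uses the ensemble CUSUM algorithm of Srivastava et al. (2013). It keeps one CUSUM statistic per region and updates that statistic only when the region is observed.

- **(A4)** An anomaly appears at region $k$ at time $0$, when $X_0$ has law $q$. Later observations of that region are i.i.d. and independent of the route.

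Let $N_k$ be the number of iterations until detection. Let $\nu_k$ be the expected number of observations of region $k$ that its statistic needs when started from zero. If every region could be reached in one hop, independent sampling from $q$ would give $\mathbb E N_k\le\nu_k/q_k$.

**Definition 2 (*Barriers and balance*).** For $i\le j$ of the same parity, let
$$\operatorname{alt}(i,j)=u_i-u_{i+1}+\dots+u_j .$$
The interval $[i,j]$ is a *barrier* if $\operatorname{alt}(i,j)\le0$. For an integer $L\ge1$ and $\theta\in(0,1]$, the distribution $q$ is

- *$L$-obstructed* if every $L$ consecutive regions contain a barrier;
- *$(\theta,L)$-balanced* if $\operatorname{alt}(i,j)\ge\theta$ whenever $j-i+1\le L$.

Balance implies $u_k\ge\theta$ for all $k$. Unless stated otherwise, the positive constants $c,C$ and all implied constants depend only on $\theta$.

If a word $W$ of length $t$ satisfies $\|W-\Pi\|\le1/2$ and $X_0$ has law $q$, then every function $g$ satisfies
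$$\mathbb E\big(g(X_t)-g(X_0)\big)^2=2\operatorname{Var}_q g-2\langle g,(W-\Pi)g\rangle\ge\operatorname{Var}_q g. \tag{1}$$

**Lemma 3 (*Baseline bounds*).** If $u_k\ge\theta$ for all $k$, then:

(i) on an interval of at most $\ell$ regions, $\lceil4\ell^2/\theta\rceil$ steps of the chain with all internal flows $\theta/4$ at least halve the norm of every mean-zero function;

(ii) $\tau_{\rm hom}(q)=\Theta(n^2)$;

(iii) $\tau(q)\ge cn$, and $\mathbb EN_k\ge cn$ for every schedule and every $k$.

*Proof.* The chain in (i) holds with probability at least $1/2$, so its eigenvalues are nonnegative. If $k_0$ is the first region of the interval, then $\sum u_k(f_k-f_{k_0})^2\le\ell^2\sum(f_{k+1}-f_k)^2$. The spectral gap is therefore at least $\theta/(4\ell^2)$. This proves (i) and the upper bound in (ii).

Take $g(k)=k$. Since $q_k\ge\theta/n$, we have $\operatorname{Var}_qg\ge\theta(n^2-1)/12$. Every admissible $P$ has $\langle g,(I-P)g\rangle\le1/2$, so
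$$\|P^t-\Pi\|=\|P-\Pi\|^t\ge1-t/(2\operatorname{Var}_qg).$$
This completes (ii). For (iii), inequality (1) gives $\tau(q)^2\ge\operatorname{Var}_qg$, and $N_k\ge|X_0-k|$. ∎

## III. Analysis of Time-Varying Chains

This section constructs a function of the position that moves diffusively under every schedule.

### A. The folded line

Set $A_0=0$ and $A_k=A_{k-1}+(-1)^ku_k$. Let $I_k\subset\mathbb R$ be the segment with endpoints $A_{k-1}$ and $A_k$. It has length $u_k$, and its endpoint of even index is the upper one. The segments $I_k$ and $I_{k+1}$ lie on the same side of their common endpoint $A_k$. Moreover,
$$\operatorname{alt}(i,j)=(-1)^i(A_j-A_{i-1}). \tag{2}$$

We use a time-varying form of the forward–backward martingale decomposition of Lyons and Zheng (1988). See Naor et al. (2006) for reversible chains in discrete time.

**Lemma 4 (*Forward–backward estimate*).** Let $X_t$ be any finite, possibly time-varying, Markov chain. Suppose that functions $g_t$ and variables $Y_t=a_t(X_{t-1},X_t)$ satisfy
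$$\mathbb E[Y_t\mid X_{t-1}]=g_{t-1}(X_{t-1}),\qquad \mathbb E[Y_t\mid X_t]=g_t(X_t).$$
Suppose also that $\xi_t=Y_t-g_{t-1}(X_{t-1})$ and $\xi_t'=Y_t-g_t(X_t)$ have second moments at most $\sigma^2$. Then
$$\mathbb E\big(g_t(X_t)-g_0(X_0)\big)^2\le4t\sigma^2,\qquad \mathbb E\max_{s\le t}\big(g_s(X_s)-g_0(X_0)\big)^2\le25t\sigma^2 .$$

*Proof.* We have $g_s(X_s)-g_0(X_0)=\sum_{l\le s}\xi_l-\sum_{l\le s}\xi'_l$. By the Markov property, $\xi_1,\dots,\xi_t$ are martingale differences. So are $\xi'_t,\dots,\xi'_1$, for the filtration of the reversed chain. Each full sum has $L^2$ norm at most $\sigma\sqrt t$, which gives the first bound.

By Doob's inequality, the maximum of $|\sum_{l\le s}\xi_l|$ has $L^2$ norm at most $2\sigma\sqrt t$. Writing $\sum_{l\le s}\xi'_l=\sum_{l\le t}\xi'_l-\sum_{s<l\le t}\xi'_l$ bounds the other maximum by $3\sigma\sqrt t$. ∎

**Lemma 5 (*Functions of height are diffusive*).** Let $\phi_k:I_k\to[0,1]$ be measurable, with $\phi_k=\phi_{k+1}$ almost everywhere on $I_k\cap I_{k+1}$. Let $g(k)$ and $\sigma_k^2$ be the mean and variance of $\phi_k$ at a uniform point of $I_k$. For every schedule started from $q$, the conclusions of Lemma 4 hold with $g_t=g$ and $\sigma^2=\sum_kq_k\sigma_k^2$.

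*Proof.* Fix an admissible $P$ with flows $F_k$. Split $I_k$ into three pieces:

- $I_{k,k+1}$, the points within distance $F_k$ of $A_k$;
- $I_{k,k-1}$, the points within distance $F_{k-1}$ of $A_{k-1}$;
- $I_{k,k}$, the remainder.

Then $|I_{k,l}|=u_kP(k,l)$. Because of the folding, $I_{k,k+1}$ and $I_{k+1,k}$ are the same subset of $\mathbb R$.

When $P(k,l)>0$, let $a(k,l)$ be the mean of $\phi_k$ on $I_{k,l}$. The function $a$ is symmetric. By averaging and Jensen's inequality,
$$\sum_lP(k,l)\,a(k,l)=g(k),\qquad \sum_lP(k,l)\big(a(k,l)-g(k)\big)^2\le\sigma_k^2 .$$
These are the forward conditions of Lemma 4. The backward conditions follow because $a$ is symmetric and the pair $(X_{t-1},X_t)$ is exchangeable. ∎

The function $a$ changes with the transition matrix, but $g$ and $\sigma$ do not. This is why one test function handles all schedules.

### B. The barrier bound

**Theorem 6 (*Lower bound for all schedules*).** Let $q$ be any positive distribution. Let $J_l=[i_l,j_l]$, $l=1,\dots,b$, be disjoint barriers listed from left to right, with $b\ge1$. Put
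$$\rho=\sum_{l=1}^b\frac1{q(J_l)},\qquad\alpha=q([1,i_1]),\qquad\beta=q([j_b,n]).$$
Under (A1)–(A4):

(i) $\tau(q)\ge\dfrac{\alpha\beta}{\alpha+\beta}\,\rho$;

(ii) every schedule has $\mathbb EN_k\ge\alpha^2\rho/25$ for $k\ge j_b$, and $\mathbb EN_k\ge\beta^2\rho/25$ for $k\le i_1$.

*Proof.* For one barrier $J=[i,j]$, define
$$\phi^J_k(y)=\begin{cases}0,&k<i,\\ \mathbf 1\{(-1)^i(y-A_{i-1})<0\},&i\le k\le j,\\ 1,&k>j.\end{cases}$$
On $I_i$ we have $(-1)^i(y-A_{i-1})\ge0$, so $\phi_i^J=0$. For $y\in I_j\setminus\{A_j\}$, identity (2) gives
$$(-1)^i(y-A_{i-1})=(-1)^j(y-A_j)+\operatorname{alt}(i,j)<0,$$
so $\phi_j^J=1$ almost everywhere. Hence $\phi^J$ satisfies the hypothesis of Lemma 5.

So does the convex combination $\phi=\sum_l\phi^{J_l}/(\rho\,q(J_l))$. Its mean $g$ equals $0$ on $[1,i_1]$ and $1$ on $[j_b,n]$. The variance $\sigma_k^2$ vanishes outside the barriers and is at most $1/(2\rho\,q(J_l))^2$ on $J_l$. Thus $\sigma^2\le1/(4\rho)$.

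For (i), Lemma 5 bounds the left side of (1) by $t/\rho$, whereas
$$\operatorname{Var}_qg\ge\min_z\big(\alpha z^2+\beta(1-z)^2\big)=\frac{\alpha\beta}{\alpha+\beta}.$$

For (ii), let $k\ge j_b$ and $t=\lfloor2\alpha\rho/25\rfloor$. By the maximal bound and Markov's inequality, the vehicle starts in $[1,i_1]$ and reaches $k$ by time $t$ with probability at most $25t/(4\rho)\le\alpha/2$. Detection requires a visit to $k$, so $\mathbb P(N_k\ge t+1)\ge\alpha/2$. The case $k\le i_1$ is symmetric. ∎

**Corollary 7 (*Obstructed distributions*).** Suppose $q$ is $L$-obstructed and $u_k\ge\theta$ for all $k$. Then $\tau(q)\ge c(n+n^2/L^2)$. The same bound holds for $\mathbb EN_k$, for every schedule and every $k$.

*Proof.* Lemma 3(iii) supplies the term $n$ and settles the case $n<16L$. Otherwise the regions in $(n/4,n/2]$ contain at least $n/(8L)$ disjoint barriers, each of mass at most $L/(\theta n)$. Hence $\rho\ge\theta n^2/(8L^2)$ and $\alpha,\beta\ge\theta/4$. Theorem 6 gives the claim for $\tau(q)$ and for $k\ge n/2$. For the remaining $k$, reflect the line. ∎

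## IV. Design of Time-Varying Chains

We now prove the corresponding upper bound.

**Theorem 8 (*Balanced distributions*).** If $q$ is $(\theta,L)$-balanced, then $\tau(q)\le C(n+n^2/L^2)$.

Balance allows motion at constant speed only inside a window of $L$ regions. However, the window can follow the vehicle's expected position. The vehicle strays from that position by about $\sqrt t$, so it can be carried for order $L^2$ steps. We use this to permute order $L$ cells, each of length of order $L$, and then mix along an expander on the cells.

Replacing $L$ by $\min\{L,\lfloor\sqrt n\rfloor\}$, we may assume $L\le\sqrt n$ and prove $\tau(q)\le Cn^2/L^2$. By Lemma 3(ii), we may also assume $L\ge2^{23}\theta^{-4}$. Set
$$r=2\lfloor2^{-22}\theta^4L\rfloor,\quad m=\Big\lceil\frac{4M_n}{\theta Lr}\Big\rceil,\quad\lambda=\frac{M_n}{mr},\quad s=2\Big\lceil\frac\lambda\theta\Big\rceil,\quad v=\frac\lambda s .$$
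The integers $r$ and $s$ are even, and $r\ge4$. Since $\theta n\le M_n\le n$ and $r\le L\le\sqrt n$,
$$4\le m\le\frac{Cn}{L^2},\qquad\frac{\theta L}8\le\lambda\le\frac{\theta L}4,\qquad\frac\theta4\le v\le\frac\theta2,\qquad2r\le2^{-11}v^3\lambda . \tag{3}$$

Divide the line into the *cells*
$$B_i=\{k:(i-1)\lambda<M_k\le i\lambda\},\qquad i=1,\dots,mr .$$
Two adjacent cells together contain at most $2\lambda/\theta+1\le L$ regions. Let $z_i=(i-\frac12)\lambda$. The *core* $B_i^\circ$ consists of the even $k$ with $|M_k-z_i|\le\lambda/8$. Since $\lambda\ge16$,
$$\sum_{k\in B_i^\circ}u_k\ge\theta\lambda/16,\qquad\sum_{k\in B_i}u_k\le2\lambda . \tag{4}$$

### A. Motion at constant speed

Let $J=[k_0,k_1]$ contain at most $L$ regions. By (2) and balance, among $A_{k_0-1},\dots,A_{k_1}$, each term of even index exceeds each term of odd index by at least $\theta$. We can therefore choose a height $y$ such that
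$$G_k:=(-1)^k(A_k-y)\ge\theta/2\qquad(k_0-1\le k\le k_1).$$
Note that $G_{k-1}+G_k=u_k$ for $k\in J$.

For $|z|\le\theta/2$, put the flow $G_k+(-1)^kz$ on each edge $\{k,k+1\}$ inside $J$. This defines a stochastic block $P^{J,z}$ that never holds at an interior region of $J$. Blocks on disjoint intervals, together with the identity elsewhere, form an admissible matrix.

The *conveyor* on $J$ applies $P^{J,v/2},P^{J,-v/2},P^{J,v/2},\dots$ in turn. Let $\kappa=1$ if the vehicle starts at an even region, and $\kappa=-1$ otherwise. Until the vehicle reaches an endpoint of $J$, its parity alternates. It therefore moves from $k$ to $k+1$ and to $k-1$ with respective probabilities
$$\frac{G_k+\kappa v/2}{u_k}\qquad\text{and}\qquad\frac{G_{k-1}-\kappa v/2}{u_k}. \tag{5}$$

**Lemma 9 (*Conveyor speed*).** For each $\kappa=\pm1$ there is $h:J\to\mathbb R$, with $0\le\kappa(M_k-h_k)\le1/v$, whose expected increment under (5) is $\kappa v$ at every interior region.

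*Proof.* It suffices to arrange
$$(G_k+\kappa v/2)h_{k+1}-(G_k-\kappa v/2)h_k=\kappa vM_k\qquad(k_0\le k<k_1).$$
Indeed, subtracting the equation for $k-1$ from the one for $k$ gives
$$(G_k+\kappa v/2)(h_{k+1}-h_k)-(G_{k-1}-\kappa v/2)(h_k-h_{k-1})=\kappa vu_k .$$

Put $\mu_k=v/(G_k+v/2)$, which lies between $v$ and $1$. For $\kappa=1$, start from $h_{k_0}=M_{k_0}$ and solve
$$h_{k+1}=(1-\mu_k)h_k+\mu_kM_k.$$
For $\kappa=-1$, start from $h_{k_1}=M_{k_1}$ and solve
$$h_k=(1-\mu_k)h_{k+1}+\mu_kM_k.$$
In either recursion, a nonnegative error $e=\kappa(M-h)$ is followed by an error between $0$ and $(1-v)e+1$. The error thus stays between $0$ and $1/v$. ∎

### B. Permuting the cells

**Lemma 10 (*Routing*).** Partition the cell indices into intervals of at most $2r$ indices. Let $\pi$ be a permutation that preserves each interval. There is a word $W_\pi$ of length $2r(s+1)$ such that
$$W_\pi(x,B_{\pi(i)})\ge1/2\qquad\text{for all } i \text{ and all } x\in B_i^\circ .$$

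*Proof.* Place token $i$ in cell $i$ and label it "even". Odd–even transposition sorting realizes any permutation of $N$ consecutive positions in $N$ rounds of disjoint adjacent swaps (Knuth, 1998, §5.3.4). So $2r$ rounds take every token $i$ to cell $\pi(i)$. We implement each round in two phases, with the identity on all cells not mentioned.

1. If the token in a cell $B$ is about to move right with label "odd", or left with label "even", apply $P^{B,0}$ once and flip its label.
2. On each pair of cells to be swapped, run the conveyor for $s$ steps.

These matrices depend only on $\pi$ and $q$, and not on the vehicle's trajectory.

Fix a token $i$, and define its nominal position $z(t)$ as follows. It starts at $z_i$, changes by $\pm v$ in each conveyor step in which the token takes part, and is otherwise constant. Since $vs=\lambda$, it equals the centre of the token's cell at the end of each round.

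Start the vehicle at $x\in B_i^\circ$. Put $\Delta_t=M_{X_t}-z(t)$, and let $\zeta$ be the first time at which $|\Delta_t|>\lambda/4$. The nominal position stays at least $\lambda/2$ from the ends of the range of $M$ that defines the token's current cell or pair of cells. Before $\zeta$, the vehicle is therefore at an interior region of that cell or pair. As $s$ is even, its parity agrees with the token's label at the start of every conveyor phase. So it drifts in the token's direction.

By Lemma 9, for $t\le\zeta$,
$$\Delta_t=\Delta_0+Z_t+e_t .$$
Here $Z_t$ is the martingale that sums $h(X_l)-h(X_{l-1})-\kappa v$ over the token's conveyor steps up to time $t\wedge\zeta$, using the $h$ and $\kappa$ of the current round. Adjacent values of $h$ differ by at most $1+1/v\le2/v$. Each increment of $Z$ therefore has conditional variance at most $4/v^2$.

In each round, the remainder $e_t$ changes by at most $1$ in the first phase, and by at most $1/v$ through the difference between $M$ and $h$. By (3), $|e_t|\le4r/v\le2^{-10}\lambda$. The maximal inequality for martingales and (3) give
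$$\mathbb P\Big(\max_t|Z_t|\ge\frac\lambda{16}\Big)\le\frac{256}{\lambda^2}\cdot2rs\cdot\frac4{v^2}=\frac{2^{10}\cdot2r}{v^3\lambda}\le\frac12 .$$
Outside this event, $|\Delta_{t\wedge\zeta}|\le\lambda/8+\lambda/16+2^{-10}\lambda<\lambda/4$ throughout. Then $\zeta$ is never reached, and the vehicle ends in $B_{\pi(i)}$. ∎

### C. Convergence

We now mix along matchings that form an expander, an idea familiar from Khandekar, Rao and Vazirani (2009). We use the following standard fact (see Hoory, Linial and Wigderson, 2006). There is an absolute $\gamma>0$ such that, for every even $N\ge4$, some 3-regular graph on $N$ vertices satisfies
$$\sum_{\text{edges }ij}(x_i-x_j)^2\ge\gamma\sum_i(x_i-\bar x)^2\qquad\text{for all }x\in\mathbb R^N, \tag{6}$$
where $\bar x$ is the mean of $x$.

*Proof of Theorem 8.* Rescale the norm to $\|f\|^2=\sum u_kf_k^2$, which leaves operator norms unchanged. For an interval $J$ and a word $W$, define
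$$V_J(f)=\min_z\sum_{k\in J}u_k(f_k-z)^2,$$
$$D_W(f)=\|f\|^2-\|Wf\|^2=\sum_{x,y}u_xW(x,y)\big(f_y-(Wf)_x\big)^2 .$$

*Step 1: local smoothing.* Let $U_j=B_{2j-1}\cup B_{2j}$. Let $S$ run the chain of Lemma 3(i) on all the $U_j$ in parallel for $\lceil4L^2/\theta\rceil$ steps. Then
$$\sum_iV_{B_i}(f)\le\sum_jV_{U_j}(f)\le2D_S(f). \tag{7}$$

*Step 2: comparing distant cells.* Let $W=W_\pi$ be as in Lemma 10. Let $\bar f_i$ be the weighted mean of $f$ on $B_i$, and let $\omega_j$ be the weighted mean of $Wf$ on $U_j$. For $i\in\{2j-1,2j\}$ and any $x,y$,
$$(\bar f_{\pi(i)}-\omega_j)^2\le3\big[(\bar f_{\pi(i)}-f_y)^2+(f_y-(Wf)_x)^2+((Wf)_x-\omega_j)^2\big].$$
Multiply by $u_xW(x,y)$ and sum over $x\in B_i^\circ$ and $y\in B_{\pi(i)}$. By (4) and Lemma 10, these weights total at least $\theta\lambda/32$. Both of their marginals are bounded by $u$. Summing also over $i$ gives
$$\frac{\theta\lambda}{32}\sum_i(\bar f_{\pi(i)}-\omega_{\lceil i/2\rceil})^2\le3\Big[\sum_iV_{B_i}(f)+D_W(f)+\sum_jV_{U_j}(Wf)\Big].$$
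Apply (7) to $f$ and to $Wf$, and use $D_{SW}(f)=D_W(f)+D_S(Wf)$. We obtain
$$\lambda\sum_j(\bar f_{\pi(2j-1)}-\bar f_{\pi(2j)})^2\le C\big(D_S(f)+D_{SW}(f)\big). \tag{8}$$

*Step 3: a Poincaré inequality.* Divide the cells into $m$ consecutive groups of $r$ cells. For each $a<m$, place a graph satisfying (6) on the union of groups $a$ and $a+1$. Greedy edge colouring splits each graph into five matchings. Graphs whose indices $a$ have the same parity are disjoint, so all the edges fall into ten matchings.

Since $r$ is even, each of these matchings is contained in one of the form $\{\{\pi(2j-1),\pi(2j)\}\}_j$, with $\pi$ as in Lemma 10. Call the permutations $\pi_1,\dots,\pi_{10}$. Put $W_0=S$ and $W_l=SW_{\pi_l}$ for $1\le l\le10$.

Let $y_a$ be the average of the $\bar f_i$ in group $a$. Let $R_a$ be the sum of squared deviations of the $\bar f_i$ in groups $a$ and $a+1$ from their joint average. Then $R_a$ equals the two within-group sums of squared deviations plus $\frac r2(y_a-y_{a+1})^2$. Hence
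$$\sum_i(\bar f_i-y_1)^2\le\sum_aR_a+rm^2\sum_a(y_a-y_{a+1})^2\le3m^2\sum_aR_a .$$
By (4), we also have $V_{[1,n]}(f)\le\sum_iV_{B_i}(f)+2\lambda\sum_i(\bar f_i-y_1)^2$. Combining these bounds with (6), (7) and (8) yields
$$V_{[1,n]}(f)\le Cm^2\sum_{l=0}^{10}D_{W_l}(f). \tag{9}$$

*Step 4: a single word.* The adjoint of a word is the reversed word. So $Q_l=W_l^*W_l$ is a word, and it is self-adjoint with spectrum between $0$ and $1$.

Take $f$ of mean zero. Set $f^{(0)}=f$, $f^{(l+1)}=Q_lf^{(l)}$ and $d_l=\|f^{(l)}\|^2-\|f^{(l+1)}\|^2$. Since $(I-Q_l)^2\preceq I-Q_l\preceq I-Q_l^2$,
$$\|f^{(l)}-f^{(l+1)}\|^2\le D_{W_l}(f^{(l)})\le d_l .$$
The seminorm $\sqrt{D_{W_l}}$ is bounded by the norm, so $\sqrt{D_{W_l}(f)}\le\sum_{j\le l}\sqrt{d_j}$. With $Q=Q_{10}\cdots Q_0$, it follows that
$$\sum_lD_{W_l}(f)\le121\sum_ld_l=121\big(\|f\|^2-\|Qf\|^2\big).$$
By (9), $\|Q-\Pi\|^2\le1-c/m^2$.

The word $Q$ has length $O(L^2)$, and $O(m^2)$ repetitions bring the norm below $1/2$. By (3), the total length is $O(m^2L^2)=O(n^2/L^2)$. ∎

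### D. Detection delay

**Theorem 11 (*From convergence to detection*).** Let $q$ be any positive distribution, and let $\gamma_k=\min\{q([1,k]),q([k,n])\}$. Repeat periodically a word $W$ of length $t$ with $\|W-\Pi\|\le1/2$. Under (A4), whatever the phase of the schedule when the anomaly appears,
$$\mathbb EN_k\le C\,t\,\nu_k/\gamma_k,$$
where $C$ is an absolute constant.

*Proof.* At the cost of one period, assume that the anomaly appears at the start of a period. We use the norm of $L^2(q)$.

Let $f,g$ be supported on a set of mass at most $1-\gamma_k$, and let $\bar f,\bar g$ be their means. Then $\bar f^2\le(1-\gamma_k)\|f\|^2$, and so $\bar f^2+\frac12\operatorname{Var}_qf\le(1-\gamma_k/2)\|f\|^2$. The same holds for $g$. By Cauchy–Schwarz,
$$|\langle g,Wf\rangle|\le|\bar f\bar g|+\tfrac12\sqrt{\operatorname{Var}_qf\,\operatorname{Var}_qg}\le(1-\gamma_k/2)\|f\|\|g\|.$$
Let $H$ agree with $W$ on the two blocks $[1,k-1]^2$ and $[k+1,n]^2$, and vanish elsewhere. Then $\|H\|\le1-\gamma_k/2$.

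Call a period *crossing* unless it starts and ends strictly on the same side of $k$. Let $K_j$ count the crossing periods among the first $j$. Then
$$\mathbb E\,2^{-K_j}=\Big\langle\mathbf 1,\Big(\frac{W+H}2\Big)^j\mathbf 1\Big\rangle\le e^{-j\gamma_k/4}.$$
Each crossing period contains a visit to $k$, endpoints included. Time $0$ belongs to one period and every other time to at most two. Thus $K_j\ge2N$ guarantees $N$ observations of region $k$.

The expected number of periods needed for $N\ge1$ observations is therefore at most
$$\sum_{j\ge0}\min\{1,4^Ne^{-j\gamma_k/4}\}\le CN/\gamma_k.$$
The number of observations needed from a zero statistic is independent of the route and has mean $\nu_k$. A positive initial statistic can only lower it. ∎

## V. Examples

We now apply the two bounds to specific distributions.

**Example 1 (*Alternating detection difficulty*).** Let $q\propto(1,1+\varepsilon,1,1+\varepsilon,\dots)$ with $0<\varepsilon\le1$. This is the efficient policy $q^\dagger$ when the priors are equal and the anomaly is a unit shift in Gaussian noise whose standard deviation alternates between $1$ and $1+\varepsilon$.

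An alternating sum of $2l+1$ terms equals $(1-l\varepsilon)/(1+\varepsilon)$ if it starts at an odd region, and is at least $1$ otherwise. So $q$ is $(\frac14,\lfloor1/\varepsilon\rfloor)$-balanced and $(2\lceil1/\varepsilon\rceil+2)$-obstructed. Corollary 7 and Theorem 8 give, with absolute constants,
$$\tau(q)=\Theta(n+\varepsilon^2n^2).$$

Suppose the $\nu_k$ are bounded, as they are for a fixed threshold. By Corollary 7 and Theorem 11, the least achievable $\mathbb EN_k$ has the same order at every region in the middle half of the line. The least achievable average over all regions has this order up to a factor $\log n$.

For $\varepsilon=1$, the homogeneous chain used by Srivastava et al. (2013) thus converges within a constant factor of every invariant time-varying chain. Every schedule then has delay $\Omega(n^2)$, against $O(n)$ with single-hop travel. □

**Example 2 (*Slowly varying and monotone distributions*).** Suppose $u_k\ge\theta$ for all $k$. If $|u_{k+1}-u_k|\le\varepsilon$ for all $k$, then an alternating sum of $2l+1$ terms is at least $\theta-l\varepsilon$. Hence $q$ is $(\theta/2,\lceil\theta/\varepsilon\rceil)$-balanced and $\tau(q)=O(n+\varepsilon^2n^2)$. Example 1 shows that this order cannot be improved in general.

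If instead $q$ is monotone, then $\operatorname{alt}(i,j)\ge\min\{u_i,u_j\}\ge\theta$, and so $\tau(q)=\Theta(n)$. □

**Example 3 (*A dichotomy for periodic patterns*).** Fix a positive periodic sequence, and let $q$ be proportional to its first $n$ terms. With constants depending on the sequence,
$$\tau(q)=\begin{cases}\Theta(n^2),&\text{if the infinite sequence contains a barrier,}\\ \Theta(n),&\text{otherwise.}\end{cases}$$
In the first case, the translates of the barrier make $q$ $L$-obstructed for a fixed $L$. Corollary 7 and Lemma 3(ii) then apply.

In the second case, take an even period $p$ and put $d=u_1-u_2+\dots-u_p$. The sums $\operatorname{alt}(1,1+lp)=u_1+ld$ and $\operatorname{alt}(2,2+lp)=u_2-ld$ are positive for all $l$, so $d=0$. The alternating sums then take finitely many values, all positive. Theorem 8 with $L=n$ and Lemma 3(iii) finish the proof.

For instance, the repeated pattern $(1,1,x)$ has unnormalized alternating sums $1$, $x$ and $2-x$. Its convergence time is linear for $0<x<2$ and quadratic for $x\ge2$. □

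**Example 4 (*Random perturbations*).** Let $q_k\propto1+\varepsilon\chi_k$, where the $\chi_k$ are independent fair signs and $\varepsilon\in(0,\frac12]$ may depend on $n$. With probability tending to one as $n\to\infty$, and with absolute constants,
$$c(n+\varepsilon^4n^2)\le\tau(q)\le C(n+\varepsilon^4n^2\log^2n).$$
An unnormalized alternating sum of $\ell$ terms is $1+\varepsilon Z$, where $Z$ is a sum of $\ell$ fair signs.

For the upper bound, take $L=\max\{1,\lfloor1/(32\varepsilon^2\log n)\rfloor\}$. Single terms are at least $1/2$. By Hoeffding's inequality, any longer sum with at most $L$ terms falls below $1/2$ with probability at most $n^{-4}$. So $q$ is $(\frac13,L)$-balanced with probability at least $1-n^{-2}$, and Theorem 8 applies.

For the lower bound, Lemma 3(iii) lets us assume $\varepsilon^4n\ge1$. Take $\ell=2\lceil\varepsilon^{-2}\rceil+1\le3\sqrt n$. Since $\mathbb EZ^4\le3\ell^2$, the Paley–Zygmund inequality and symmetry give $\mathbb P(Z\le-\sqrt{\ell/2})\ge1/24$. Disjoint windows of length $\ell$ are thus barriers independently, each with probability at least $1/24$. With probability tending to one, the regions in $(n/4,n/2]$ contain $cn/\ell$ such barriers. Theorem 6 then gives $\tau(q)\ge cn^2/\ell^2$. □

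## VI. Conclusions

On a line with comparable visit probabilities, the gain from invariant time variation ranges from a factor of order $n$ down to a constant. The alternating sums of the visit probabilities decide between these extremes for every periodic pattern, and they give the exact intermediate order for alternating patterns. Where short barriers are frequent, a faster policy must use memory or feedback, or give up invariance.

Several questions remain. Our two bounds need not match when the barrier lengths vary widely, or when alternating sums are positive but very small. Logarithmic gaps remain in Example 4 and in the average delay of Example 1. The construction also has large constants and a period of order $L^2$, and we do not know whether so long a period is necessary. Finally, the folding argument is specific to the line, and branching roadmaps need a further idea.

## Appendix: A Lower Bound without Exact Invariance

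**Proposition 12 (*Approximate invariance*).** Let $q\propto(1,3,1,3,\dots)$. Assume (A1) and (A2). In place of (A3) and of the initial law in (A4), assume only that
$$0.9\,q_k\le\mathbb P(X_t=k)\le1.1\,q_k\qquad\text{for all }t\ge0\text{ and all }k.$$
Then $\mathbb EN_k\ge cn^2$ for every $k$, where $c$ is an absolute constant.

*Proof.* We may assume $n\ge4$. Scale all masses so that $q$ gives weight $1$ to odd regions and $3$ to even ones. Let $p_t$ be the scaled law of $X_t$. Let $E_t(k)$ be the real interval from $\sum_{l<k}p_t(l)$ to $\sum_{l\le k}p_t(l)$, and let $g_t(k)$ be its midpoint. We verify the hypotheses of Lemma 4 for these functions.

Fix $t$, and let $\Gamma$ be the scaled joint law of $(X_{t-1},X_t)$. Put $s_k=\min\{\Gamma(k,k+1),\Gamma(k+1,k)\}$. Let $T_k$ be the matrix with entries $+1$ at $(k,k+1)$ and $(k+1,k)$, entries $-1$ at $(k,k)$ and $(k+1,k+1)$, and zeros elsewhere.

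The matrix $\Gamma_0=\Gamma-\sum_ks_kT_k$ is nonnegative and has the same marginals as $\Gamma$. No two of its transitions reverse order. It is therefore the monotone coupling:
$$\Gamma_0(k,l)=|E_{t-1}(k)\cap E_t(l)|.$$
Let $a_0(k,l)$ be the midpoint of this intersection, or $g_{t-1}(k)$ if the intersection has length zero. Let $a_k^*=a_0(l,l)$, where $l$ is the odd member of $\{k,k+1\}$. With $\circ$ denoting the entrywise product, define $a$ by
$$\Gamma\circ a=\Gamma_0\circ a_0+\sum_ks_ka_k^*T_k .$$

We check that this defines $a$, and we bound it. The numbers $a_0(k,l)$, $a^*_{k-1}$ and $a_k^*$ all lie within $3$ of $g_{t-1}(k)$.

- Off the diagonal, $a(k,l)$ is a convex combination of these numbers.
- For odd $k$, we can take $a(k,k)=a_0(k,k)$.
- For even $k$, we have $\Gamma(k,k)\ge2.7-2.2=0.5$. Hence $|a(k,k)-g_{t-1}(k)|\le3(3.3+2.2)/0.5=33$.

The $T_k$ have zero row and column sums. Therefore $Y_t=a(X_{t-1},X_t)$ has both conditional means required by Lemma 4, and $|Y_t-g_{t-1}(X_{t-1})|\le33$. Conditional expectation minimizes mean square error, so
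$$\mathbb E(Y_t-g_t(X_t))^2\le\mathbb E(Y_t-g_{t-1}(X_t))^2\le36^2 .$$
Lemma 4 thus applies with $\sigma=36$.

At all times, $g_t(k)$ lies between $0.9$ and $1.1$ times $2k-3/2$. So $g_t(k)-g_0(x)\ge0.35n$ whenever $x\le n/4$ and $k\ge n/2$. The probability of starting at such an $x$ and reaching $k$ by time $t$ is consequently at most $Ct/n^2$. Since $\mathbb P(X_0\le n/4)$ is bounded below by an absolute constant, $\mathbb EN_k\ge cn^2$. For $k<n/2$, measure mass from the right end instead. ∎

## References

- P. Agharkar and F. Bullo. Quickest detection over robotic roadmaps. *IEEE Transactions on Robotics*, 32(1), 2016.
- S. Apers, A. Sarlette, and F. Ticozzi. Bounding the convergence time of local probabilistic evolution. arXiv:1711.06024, 2017.
- S. Boyd, P. Diaconis, J. Sun, and L. Xiao. Fastest mixing Markov chain on a path. *American Mathematical Monthly*, 113(1), 2006.
- S. Boyd, P. Diaconis, and L. Xiao. Fastest mixing Markov chain on a graph. *SIAM Review*, 46(4), 2004.
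- F. Chen, L. Lovász, and I. Pak. Lifting Markov chains to speed up mixing. *ACM Symposium on Theory of Computing*, 1999.
- T. Coulhon, A. Grigor'yan, and F. Zucca. The discrete integral maximum principle and its applications. *Tohoku Mathematical Journal*, 57(4), 2005.
- P. Diaconis, S. Holmes, and R. M. Neal. Analysis of a nonreversible Markov chain sampler. *Annals of Applied Probability*, 10(3), 2000.
- J. A. Fill and J. Kahn. Comparison inequalities and fastest-mixing Markov chains. *Annals of Applied Probability*, 23(5), 2013.
- J. Grace and J. Baillieul. Stochastic strategies for autonomous robotic surveillance. *IEEE Conference on Decision and Control*, 2005.
- S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bulletin of the AMS*, 43(4), 2006.
- R. Huang and T. Kumagai. Stability and instability of Gaussian heat kernel estimates for random walks among time-dependent conductances. *Electronic Communications in Probability*, 21, 2016.
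- Y. John, G. Diaz-Garcia, J. R. Marden, and F. Bullo. Deceptive stochastic patrolling via Markov chain lifting. arXiv:2610.10903, 2026.
- R. Khandekar, S. Rao, and U. Vazirani. Graph partitioning using single commodity flows. *Journal of the ACM*, 56(4), 2009.
- D. E. Knuth. *The Art of Computer Programming*, Vol. 3, 2nd ed. Addison-Wesley, 1998.
- T. J. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 157–158, 1988.
- A. Naor, Y. Peres, O. Schramm, and S. Sheffield. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Mathematical Journal*, 134(1), 2006.
- S. Olesker-Taylor and L. Zanetti. Geometric bounds on the fastest mixing Markov chain. arXiv:2111.05816, 2021.
- A. Olshevsky and J. N. Tsitsiklis. A lower bound for distributed averaging algorithms on the line graph. *IEEE Transactions on Automatic Control*, 56(11), 2011.
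- V. Srivastava, F. Pasqualetti, and F. Bullo. Stochastic surveillance strategies for spatial quickest detection. *International Journal of Robotics Research*, 32(12):1438–1458, 2013. arXiv:1210.3438.
- S. Syed, A. Bouchard-Côté, G. Deligiannidis, and A. Doucet. Non-reversible parallel tempering: a scalable highly parallel MCMC scheme. *Journal of the Royal Statistical Society B*, 84(2), 2022.
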